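# Trading Features for Agents in Compound AI Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

A system designer who cannot describe a desired output to one model can prompt several copies and add their responses. We ask how much prompting ability each extra copy replaces. In the principal-agent model of Ananthakrishnan and Jagadeesan, a single agent needs $D$ features to be steered uniquely to a target with $D$ degrees of freedom. We prove that $K$ identical agents sharing $N\ge 2$ features can reach every such target if $KN\ge D$, and almost none if $KN<D$. All but one of the features may be fixed generically in advance. The last is computed from the target in polynomial time, and this dependence on the target cannot be removed. If the agents must have equal budgets, the threshold becomes $K(N-1)\ge D-1$ for $N\ge3$, while for $N=2$ no bound on $K$ exists once $D\ge4$. The equal-budget result strengthens Dobbins's theorem that every point of a $Km$-dimensional polytope is the barycenter of $K$ points in $m$-dimensional faces: we show that the faces can be taken from a single coherent subdivision.

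## 1 Introduction

Compound AI systems often send different prompts to copies of one model and combine the answers. Ananthakrishnan and Jagadeesan [AJ26] model this with a designer who can reward outputs only through $N$ coarse features, and agents whose outputs must satisfy conic constraints. They characterize the aggregation operations that, for some choice of features, produce an output that no single agent can be induced to produce.

Their characterization says whether an operation helps, but not by how much. Their model has two resources: the number $N$ of features, which measures prompting ability, and the number $K$ of agents. In this work, we ask: *at what rate can one be exchanged for the other?*

We show that the two resources multiply. Let $D$ be the number of degrees of freedom of the target, meaning the size of its support minus the rank of its binding constraints. One agent can be steered uniquely to the target only if $N\ge D$. For $K$ agents whose outputs are added, the exact thresholds are as follows.

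| Budgets | Features | Threshold |
|---|---|---|
| chosen by the designer | $N\ge2$ | $KN\ge D$ |
| equal | $N\ge3$ | $K(N-1)\ge D-1$ |
| equal | $N=2$, $D\ge4$ | no $K$ suffices for all targets |

The positive results hold for all conic constraints (Theorems 4.1 and 4.2). They let the designer inherit $N-1$ generic features and add one more, which all agents share. Below the thresholds, almost every target is out of reach for any fixed Lipschitz aggregation rule, even if each agent has its own features (Theorem 4.3).

The necessity of the thresholds is a dimension count. The difficulty is sufficiency. We must split the target into pieces on low-dimensional faces of the feasible cone, and all of these faces must be rewardable through the *same* features. We do this by allocating the target among the agents with a linear program, whose dual price vector becomes the shared feature. With free budgets, a one-parameter search balances the allocation. With equal budgets, we use the topology of configurations of points in the plane.

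Altogether, our results show that $K$ copies of a model with $N$ shared features can do the work of one model with $KN$ features, and generically no more.

### 1.1 Related Work

**Aggregation and reward design.** We use the model of [AJ26], which extends that of Kleinberg and Raghavan [KR19]. The latter already observe that outputs with large support are hard to elicit, and Lemma 3.1 is a version of this observation. Alon et al. [A+20] design one reward for several different agents, without aggregating outputs. Kabra et al. [K+24] minimize the dimension of a score, for objectives concerning monotone improvement and Pareto optimality. Bateni et al. [B+26] count the agents needed for exact aggregation in networks of linear predictors. To our knowledge, the trade-off between features and agents in the model of [AJ26] has not been studied.

**Barycenters in polytope skeleta.** The closest mathematical result is due to Dobbins [D15]: every point of a $Km$-dimensional polytope is the barycenter of $K$ points in its $m$-dimensional faces. Blagojević, Frick and Ziegler [BFZ14] simplified the proof, and Dobbins and Frick [DF18] treated unequal dimensions and weights. These results impose no relation among the faces' normal vectors, so they correspond to giving each agent its own features. Theorem 4.8 places all the faces in one coherent subdivision, in the sense of Billera and Sturmfels [BS92]. This is a real restriction: with two features, Dobbins's theorem applies but the shared-feature statement is false (Proposition 4.5).

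**Techniques.** We take the polytope of decompositions and the induction over prime factors from [D15], and the idea of equalizing distances from [BFZ14]. Combining optimal allocations with configuration spaces comes from work on convex equipartitions [KHA14, BZ14]. Lemma C.1 is in the spirit of generic independence results for subspace arrangements and polyhedral scenes [L77, W89, RW19], and we prove it directly. The volume estimate in Proposition 4.6 follows the approach of [DFM92].

## 2 Model

### 2.1 Outputs, features and rewards

We recall the model of [AJ26]. Feasible outputs form a cone
$$\mathcal B=\{x\in\mathbb R^M_{\ge0}: Cx\le0\},$$
which is assumed to contain a strictly positive vector. We write $P=\{x\in\mathcal B:\mathbf 1^\top x=1\}$ for the polytope of feasible directions.

A *feature weights matrix* is a matrix $\alpha\in\mathbb R_{\ge0}^{N\times M}$ with no zero row. The $j$th feature of $x$ is $f_j((\alpha x)_j)$, where $f_j$ is smooth, nonnegative, concave and strictly increasing. A reward $R$ is a function of the $N$ features that is nondecreasing in each and strictly increasing in at least one. An agent with reward $R$ and budget $E>0$ maximizes $R$ over $\{x\in\mathcal B:\|x\|_1\le E\}$.

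### 2.2 Elicitability

An output is *elicitable* if it is a maximizer for some $R$ and $E$. This notion resolves ties in the designer's favor. For instance, the single feature $\mathbf 1^\top x$ makes every nonzero feasible output elicitable, because it leaves the agent indifferent among all directions. To count features meaningfully, we must exclude such cases.

**Definition 2.1.** An output is **strictly elicitable** under $\alpha$ if it is the unique maximizer for some $R$ and $E$. It is **robustly elicitable** under $\alpha$ if it is strictly elicitable under every feature weights matrix in a neighborhood of $\alpha$. The reward may depend on the matrix.

Our positive results give robust elicitability, for every choice of the $f_j$. Our negative results apply to strict elicitability. Corollary 4.4 shows that the threshold $KN\ge D$ also governs the original notion once a null set of matrices is discarded.

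### 2.3 Degrees of freedom

The *carrier* of a point of a polyhedron is the smallest face containing it. For a face $F$, let $\operatorname{lin}F$ be the linear space parallel to its affine hull. Faces are *independent* if the sum of these spaces is direct. For a polyhedron $\Phi$ and a vector $c$, let $\Phi^c$ be the set of maximizers of $c\cdot x$ over $\Phi$.

**Definition 2.2.** The number of **degrees of freedom** $D(y)$ of a feasible $y$ is the dimension of its carrier in $\mathcal B$. If $y$ has support $S$ and binding constraints $V$, then
$$D(y)=|S|-\operatorname{rank}C_{V,S}.$$

The two terms correspond to two of the mechanisms in [AJ26], support expansion and binding set contraction. For $y\ne0$, the carrier of $y/\|y\|_1$ in $P$ has dimension $D(y)-1$.

## 3 Single-Agent Limits and Motivating Examples

We first show that one agent needs a feature for each degree of freedom.

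**Lemma 3.1.** *Let $\alpha$ have $N$ rows.*

1. *If $x$ is strictly elicited with budget $E$, then $\|x\|_1=E$, and no $z\neq0$ satisfies $x+z\in\mathcal B$, $\mathbf 1^\top z\le0$ and $\alpha z\ge0$. In particular, $D(x)\le N$.*
2. *For almost every $\alpha$, every elicitable $x$ has $D(x)\le N$.*

*Proof.* Adding a strictly positive feasible vector raises every feature, and hence the reward. So no maximizer leaves budget unused.

For (1), the output $x+z$ would be a second maximizer. If the carrier $F$ of $x$ had dimension above $N$, then $\operatorname{lin}F\cap\ker\alpha$ would contain such a $z$, after choosing its sign and scaling it down.

For (2), almost every $\alpha$ has the following property: on $\operatorname{lin}F$, for each face $F$ of dimension above $N$, the rows of $\alpha$ and $\mathbf 1$ are linearly independent. Then some $z\in\operatorname{lin}F$ has $\alpha z=0$ and $\mathbf 1^\top z<0$. If a maximizer $x$ had carrier $F$, then $x+\varepsilon z$ would be a maximizer with unused budget. ∎

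The next two examples show how several agents get around this limit with only two features.

**Example 3.2 (No constraints).** Let column $i$ of $\alpha$ be $(\cos\theta_i,\sin\theta_i)$, where $0<\theta_1<\dots<\theta_M<\pi/2$. Weighting the features in the direction midway between $\theta_i$ and $\theta_{i+1}$ favors exactly the dimensions $i$ and $i+1$. Each agent can therefore supply two consecutive coordinates, and $\lceil M/2\rceil$ agents can supply any target.

**Example 3.3 (Binary trade-offs).** Let $M=2d$, and require the $d$ sums $x_i+x_{d+i}$ to be equal. The coordinates $w_i=d(x_i-x_{d+i})$ identify $P$ with the cube $[-1,1]^d$, and a typical target has $D=d+1$.

Suppose the target has $w_1\ge\dots\ge w_d$. Then it lies in the convex hull of $v_0,\dots,v_d$, where $v_j$ equals $1$ in its first $j$ coordinates and $-1$ in the others. Take the features $\sum_i w_i$ and $-\sum_i i\,w_i$, adding multiples of $\mathbf 1^\top x$ to make their weights positive. Their combination $\sum_i(j-i)w_i$ is maximized on the edge $[v_{j-1},v_j]$. Using every other edge, $\lceil(d+1)/2\rceil$ agents reach the target. Here the second feature depends on the target, through the order of its coordinates.

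Both examples rely on special structure. For a general cone, one cannot simply group the rays of a Carathéodory decomposition, because two extreme rays need not lie in a common low-dimensional face.

## 4 Characterizing the Number of Agents

### 4.1 Sufficient and necessary conditions

Throughout, $\beta$ is a positive $(N-1)\times M$ matrix of inherited features. We write $(\beta;p)$ for $\beta$ with the extra row $p$. The genericity conditions (G1)–(G3) are stated in Appendix A, and almost every $\beta$ satisfies them.

**Theorem 4.1 (Sufficient, free budgets).** *Fix $C$ and $N\ge2$, and let $\beta$ satisfy (G1) and (G2). Let $y\ne0$ be feasible with $D(y)\le KN$. Then there is a positive vector $p$ such that*
$$y=x^{(1)}+\dots+x^{(K)},$$
*where every $x^{(k)}$ is robustly elicitable under $(\beta;p)$. For rational $C$, $\beta$ and $y$, the vector $p$ and the outputs can be found in polynomial time.*

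If all agents have the same budget and their outputs are averaged, each agent loses one adjustable parameter. This turns out to be the only loss.

**Theorem 4.2 (Sufficient, equal budgets).** *Fix $C$ and $N\ge3$, and let $\beta$ satisfy (G1) and (G3). Let $y\neq0$ be feasible with $D(y)-1\le K(N-1)$. Then there is a positive vector $p$ such that*
$$y=\tfrac1K\big(x^{(1)}+\dots+x^{(K)}\big),$$
*where every $x^{(k)}$ is robustly elicitable under $(\beta;p)$ with budget $\|y\|_1$.*

Neither threshold can be improved by changing the aggregation rule or by giving agents different features.

**Theorem 4.3 (Necessary).** *Let $\Phi$ be a $D$-dimensional face of $\mathcal B$, and let $\mathcal A:\mathcal B^K\to\mathbb R^M$ be locally Lipschitz. Consider the outputs $\mathcal A(x^{(1)},\dots,x^{(K)})$ with $D(x^{(k)})\le N$ for all $k$. These include all aggregates of outputs that are strictly elicitable with $N$ features.*

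1. *If $KN<D$, they cover a null subset of $\Phi$.*
2. *If $K(N-1)<D-1$, those with $\|x^{(k)}\|_1=1$ for all $k$ cover a null subset of $\Phi\cap P$.*

*Proof.* The input tuples lie in a finite union of polyhedra of dimension at most $KN$ in (1), and at most $K(N-1)$ in (2). Locally Lipschitz maps do not increase Hausdorff dimension. ∎

Part (1) covers intersection aggregation, the coordinatewise minimum. It also covers weighted addition with target-dependent weights, since the weights can be absorbed into the outputs.

**Corollary 4.4.** *Let $\Phi$ be a face of $\mathcal B$ of dimension $D\ge2$, and let $N\ge2$. The following hold for almost every $y\in\Phi$.*

1. *The least number of strictly elicitable outputs summing to $y$, over all shared matrices with $N$ rows, is $\lceil D/N\rceil$.*
2. *With equal budgets and $N\ge3$, it is $\lceil(D-1)/(N-1)\rceil$.*
3. *The set of $\alpha$ under which $y$ is a sum of $K$ elicitable outputs, with ties allowed, has nonempty interior if $KN\ge D$ and measure zero otherwise.*

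*Proof.* Combine Theorems 4.1–4.3 with Lemma 3.1, using its second part for (3). ∎

When $D(y)>N$, Lemma 3.1(2) also shows that our operations are elicitability-expanding in the sense of [AJ26], relative to almost every matrix near $(\beta;p)$.

### 4.2 Necessity of the hypotheses

Theorem 4.2 excludes $N=2$, and it must.

**Proposition 4.5.** *Let $\Phi$ be a face of $P$ of dimension at least $3$, and fix any $K$. There is a nonempty relatively open set of $y\in\Phi$ with the following property. Under no shared two-row matrix is $y$ the average of $K$ strictly elicitable outputs in $P$.*

Both positive theorems tailor one feature to the target. This is also unavoidable.

**Proposition 4.6.** *In Example 3.3, fix any $\alpha$ with $N\le d$ rows. The set of targets in $P$ that are sums of arbitrarily many strictly elicitable outputs misses a nonempty open subset of $P$. Its relative volume is at most*
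$$e^{-d/23}\sum_{i<N}\binom di,$$
*which is at most $e^{-d/100}$ when $N\le d/200$.*

In this example, $d+1$ fixed features already let a single agent reach every target, by Lemma A.3. So if the features must serve all targets at once, addition does not save even one. With a tailored feature, it reduces their number from $d+1$ to two. Both propositions are proved in Appendix D.

### 4.3 Main geometric result

The following notion expresses that several faces can be rewarded through shared features.

**Definition 4.7.** Let $U$ be a subspace of $\mathbb R^M$. Faces $F_1,\dots,F_K$ of a polyhedron $\Phi$ are **$U$-coherent in $\Phi$** if there are $p\in\mathbb R^M$ and $u_1,\dots,u_K\in U$ with $F_k=\Phi^{p+u_k}$ for all $k$.

When $U$ is the row space of a projection, this says that the faces are cells of the coherent subdivision induced by $p$ [BS92].

**Theorem 4.8 (Coherent barycenters).** *Let $P\subset\mathbb R^M$ be any polytope. Let $\pi$ be a $2\times M$ matrix satisfying (G3), as almost every such matrix does, and let $U$ be its row space. If $y$ lies in a face of $P$ of dimension at most $Km$, then there are $U$-coherent faces $F_1,\dots,F_K$ of $P$, each of dimension at most $m$, with*
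$$y\in\tfrac1K(F_1+\dots+F_K).$$

Dropping coherence recovers Dobbins's theorem. Our version uses the same number of faces, of the same dimension, and exposes all of them by functionals from one translate of a prescribed plane. By Proposition 4.5 and Lemma A.3, the plane cannot be replaced by a line.

### 4.4 Proof ideas for main theorems

**Prices as features.** Give agent $k$ a linear valuation $u_k$ built from the inherited features, and divide $y$ among the agents so as to maximize total value. By duality, one vector $p$ supports this allocation: each agent's share maximizes $p+u_k$. So the faces carrying the shares are automatically coherent. It remains to choose valuations that make all these faces small.

**Proof sketch of Theorem 4.1.** With two agents, we vary a charge $t$ on the first agent's total output. As $t$ grows, that agent's share moves from $y$ to $0$, and the dimensions of the two carriers never sum to more than $D+1$. Hence some $t$ splits the degrees of freedom as $N$ and $D-N$. We recurse on the second share and glue the prices together.

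**Proof sketch of Theorem 4.8.** For a prime number $q$ of agents, valuations are configurations of $q$ points in the plane. If some carrier were always too large, a theorem of Borsuk–Ulam type would give a configuration at which all $q$ are too large. We show that such configurations have codimension at least $q$. The topological argument needs only a $(q-1)$-dimensional family of configurations, which can be moved off them. The codimension bound is the delicate step, because all agents use the same projection $\pi$, so their joint objective is not generic. Lemma C.1 handles this.

### 4.5 Conceptual insights for system designers

Agents and features are substitutes: doubling the number of agents halves the number of features needed, down to two. Homogeneity costs nothing, except with two features and equal budgets. Plain addition already attains the threshold, so a more elaborate fixed rule cannot lower it. What the designer does need is one target-specific feature, common to all the prompts.

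## 5 Discussion

We determined the rate at which aggregation substitutes for prompting ability in the model of [AJ26], with both free and equal budgets.

**Model limitations and extensions.** Our results concern feasible targets, so they quantify support expansion and binding set contraction but not feasibility expansion. They do not give the least number of agents for a completely prescribed feature matrix. Theorem 4.3 concerns a fixed rule, and a multi-layer rule whose weights are tuned to the target has additional parameters. Finally, Theorem 4.2 is an existence result, and we do not provide an efficient algorithm for it.

# Appendix

## A Genericity conditions and common tools

Let $b$ be the first row of $\beta$. When $N\ge3$, let $\pi$ consist of its first two rows.

**(G1)** The matrix $\beta$ is injective on $\operatorname{lin}F$ for every face $F$ of $P$ with $\dim F\le N-1$.

**(G2)** Let $F,G$ be any faces of $\mathcal B$, and put $W=\operatorname{lin}F\cap\operatorname{lin}G$. If $W\ne0$, then $b$ does not vanish identically on $W$. If $\dim W\ge2$, then $b|_W$ is not a multiple of $\mathbf 1|_W$.

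**(G3)** For every $q$ and all faces $F_1,\dots,F_q$ of $P$, the linear map
$$T_\pi:\prod_k\operatorname{lin}F_k\to\mathbb R^M\times(\mathbb R^2)^q,\qquad T_\pi z=\Big(\sum_kz_k,\ \pi z_1,\dots,\pi z_q\Big),$$
has the largest rank attained by any $2\times M$ matrix in place of $\pi$.

Conditions (G1) and (G2) exclude finitely many proper algebraic sets, and (G3) excludes countably many.

In the next two lemmas, $\Phi$ is a polytope or a face of $\mathcal B$.

**Lemma A.1 (Prices).** *Suppose the polytope*
$$Q=\Big\{(x_1,\dots,x_q)\in\Phi^q:\sum_kx_k=s\Big\}$$
*is nonempty. Let $H$ be its face maximizing $\sum_kc_k\cdot x_k$, and let $F_k$ be the smallest face of $\Phi$ containing the $k$th projection of $H$.*

1. *We have $\operatorname{lin}H=\{z\in\prod_k\operatorname{lin}F_k:\sum_kz_k=0\}$. Hence $\dim H\ge\sum_k\dim F_k-\dim\Phi$, and $H$ is a vertex exactly when the $F_k$ are independent.*
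2. *There is a vector $p$ with $F_k=\Phi^{p+c_k}$ for every $k$.*

*Proof.* Write $\Phi=\{x:Ax\le h\}$. The face $F_k$ is cut out by those inequalities on $x_k$ that are tight throughout $H$. Thus $H=Q\cap\prod_kF_k$, and a relative interior point of $H$ is relatively interior to $\prod_kF_k$. This gives (1).

By strict complementarity in linear programming (the Goldman–Tucker theorem), there is a dual optimum with $p+c_k=A^\top\lambda_k$ and $\lambda_k\ge0$, where $\lambda_k$ is positive exactly on the inequalities tight throughout $H$. The maximizers of $A^\top\lambda_k$ over $\Phi$ are the points at which all of these are tight. This gives (2). ∎

**Lemma A.2 (Gluing).** *Let $G_1,\dots,G_q$ be independent and $U$-coherent in $\Phi$. For each $j$, let $(F_{jl})_l$ be a finite family of faces that is $U$-coherent in $G_j$. Then all the $F_{jl}$ together are $U$-coherent in $\Phi$.*

*Proof.* Write $G_j=\Phi^{p+u_j}$ and $F_{jl}=G_j^{\,p_j+u_{jl}}$. By independence, some $p'$ agrees with $p_j$ on $\operatorname{lin}G_j$ for every $j$. Then $F_{jl}=G_j^{\,p'+u_{jl}}$. Comparing values on the finitely many vertices or extreme rays of $\Phi$ shows that, for all small $\varepsilon>0$,
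$$F_{jl}=\Phi^{(p+\varepsilon p')+(u_j+\varepsilon u_{jl})}.\qquad∎$$

Taking $q=1$ shows that a family coherent in a face of $\Phi$ is coherent in $\Phi$.

**Lemma A.3 (Rewards).** *Let $\beta$ satisfy (G1), and let $U$ be its row space. Let $F_1,\dots,F_K$ be $U$-coherent faces of $P$ of dimension at most $N-1$. Then there is a positive $p$ such that, for all $k$ and $E>0$, every $x\in EF_k$ is robustly elicitable under $(\beta;p)$ with budget $E$.*

*Proof.* Write $F_k=P^{p+\beta^\top a_k}$. Replace $a_k$ by $a_k+T\mathbf 1$, and replace $p$ by $p-T\beta^\top\mathbf 1+T'\mathbf 1$. This changes each functional by a constant on $P$. Taking first $T$ and then $T'$ large, we may assume that $p$ and all $a_k$ are positive.

Let $\alpha=(\tilde\beta;\tilde p)$ be close to $(\beta;p)$. Then $\tilde\beta$ is injective on $\operatorname{lin}F_k$. So there is $\tilde a_k$, tending to $a_k$ as $\alpha\to(\beta;p)$, such that $\tilde p+\tilde\beta^\top\tilde a_k$ is constant on $F_k$. The vertices outside $F_k$ remain strictly worse. Hence $F_k=P^{\alpha^\top\nu}$ for the positive vector $\nu=(\tilde a_k,1)$.

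Fix $x\in EF_k$. Let $g_j:\mathbb R\to\mathbb R$ be strictly increasing and invert $f_j$ on $[0,E\max_i\alpha_{ji}]$. Put $\phi(s)=s-|s|/2$, and define
$$R(\zeta)=\sum_j\nu_j\,\phi\big(g_j(\zeta_j)-(\alpha x)_j\big).$$
This reward is strictly increasing in every feature. At a feasible $x'$ with $\|x'\|_1\le E$, its value is
$$\nu^\top\alpha(x'-x)-\tfrac12\sum_j\nu_j\,\big|(\alpha(x'-x))_j\big|.$$
Since $\alpha^\top\nu$ is positive, the first term is at most $0$, with equality exactly on $EF_k$. So the value is at most $0$, with equality only if $x'-x\in\operatorname{lin}F_k\cap\ker\alpha=\{0\}$. Thus $x$ is the unique maximizer. ∎

## B Proof of Theorem 4.1

In this appendix, $U=\operatorname{span}(b,\mathbf 1)$.

**Lemma B.1 (Splitting).** *Assume (G2). Let $\Phi$ be a face of $\mathcal B$, let $y\in\Phi$, and let $n,n'\ge0$ be integers with $n+n'\ge\dim\Phi$. Then there are independent faces $F,G$ that are $U$-coherent in $\Phi$ and satisfy*
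$$y\in F+G,\qquad\dim F\le n,\qquad\dim G\le n'.$$

*Proof.* Apply Lemma A.1 with $q=2$, $s=y$, $c_1=b-t\mathbf 1$ and $c_2=0$. Denote the resulting faces by $H(t)$, $F(t)$ and $G(t)$. The last two are $U$-coherent, and their sum contains $y$.

The objective is constant on $H(t)$, so $b-t\mathbf 1$ vanishes on $W(t)=\operatorname{lin}F(t)\cap\operatorname{lin}G(t)$. By (G2), $\dim W(t)\le1$. Therefore
$$\dim F(t)+\dim G(t)\le\dim\Phi+1.\tag{1}$$
If $W(t)=\mathbb Rz$ with $z\neq0$, then $b\cdot z\ne0$ by (G2), which forces $t=(b\cdot z)/(\mathbf 1\cdot z)$. So the set $\mathcal T$ of parameters at which $H(t)$ is not a vertex is finite. On each component of $\mathbb R\setminus\mathcal T$, the vertex $H(t)$ is constant, and it belongs to the optimal face at each endpoint.

At $t^-=-1$, the unique optimum is $(y,0)$. If $\dim F(t^-)\le n$, we are done. Otherwise take $t^+=1+\max_ib_i$, where the unique optimum is $(0,y)$. Bisect while maintaining
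$$\dim F(t^-)>n\ge\dim F(t^+),$$
until $[t^-,t^+]$ contains at most one point of $\mathcal T$. It then contains exactly one such point $t^*$, and $H(t^-),H(t^+)\subseteq H(t^*)$.

It follows that $\dim F(t^*)\ge n+1$. In particular $t^*\ne t^+$, so $H(t^+)$ is a vertex and $F(t^+),G(t^+)$ are independent. By (1),
$$\dim G(t^+)\le\dim G(t^*)\le\dim\Phi-n\le n'.$$
The faces $F(t^+)$ and $G(t^+)$ have all the required properties. ∎

*Proof of Theorem 4.1.* We claim that if $y\in\Phi$ and $\dim\Phi\le KN$, then $y\in F_1+\dots+F_K$ for faces of dimension at most $N$ that are $U$-coherent in $\Phi$. For $K=1$, take $F_1=\Phi$. For $K>1$, apply Lemma B.1 with $n=N$ and $n'=(K-1)N$. Then apply the induction hypothesis to the share in $G$, and use Lemma A.2.

Apply the claim to the carrier of $y$. By Lemma A.2, the resulting faces have the form $F_k=\mathcal B^{\,p+s_kb+t_k\mathbf 1}$. Discard the zero shares. Since $\mathbf 1$ is constant on $P$, each remaining face satisfies $F_k\cap P=P^{\,p+s_kb}$, and this face has dimension at most $N-1$. Lemma A.3 makes all remaining shares robustly elicitable under one matrix. If there are fewer than $K$, divide one of them into equal parts.

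**Running time.** At most $M$ splits are needed. The points of $\mathcal T$ have bit size polynomial in that of $C$ and $b$, so each bisection takes polynomially many steps. Each step determines which inequalities are tight on an optimal face, using polynomially many linear programs.

After any number of splits, the shares lie in independent faces of $\mathcal B$. They are therefore the unique solution of a linear system in $C$ and $y$, so their bit sizes do not compound.

Once the faces are known, we find $p,s_k,t_k$ with one more linear program. It requires each $p+s_kb+t_k\mathbf 1$ to be a combination, with coefficients at least $1$, of the outer normals of the inequalities tight on $F_k$. This program is feasible by coherence and scaling. We finish with the shift in the proof of Lemma A.3. ∎

## C Proofs of Theorems 4.8 and 4.2

In this appendix, $U$ is the row space of $\pi$. Let $\Omega\subset(\mathbb R^2)^q$ be the set of $q$-tuples of pairwise distinct points. The symmetric group $S_q$ acts by permuting coordinates.

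We use two facts from [BZ14, Theorems 1.2 and 3.13].

- **(T1)** If $q$ is prime, there is no continuous $S_q$-equivariant map from $\Omega$ to the unit sphere of $\{w\in\mathbb R^q:\sum_kw_k=0\}$.
- **(T2)** The space $\Omega$ equivariantly retracts onto an invariant finite geometric simplicial complex $X\subset\Omega$ of dimension $q-1$.

### C.1 Distinct valuations are nondegenerate

**Lemma C.1.** *Assume (G3). Let $F_1,\dots,F_q$ be faces of $P$, and let $a\in\Omega$. Suppose there is a vector $p$ such that $p+\pi^\top a_k$ is constant on $F_k$ for every $k$. Then the map $T_\pi$ associated with these faces is injective.*

*Proof.* The hypothesis says that $(p,a_1,\dots,a_q)$ is orthogonal to the image of $T_\pi$.

Let $z\in\ker T_\pi$, and let $\rho$ be any $2\times M$ matrix. By (G3), the rank of $T_{\pi+s\rho}$ is constant for small $s$. So there is a smooth curve $z(s)\in\ker T_{\pi+s\rho}$ with $z(0)=z$. Differentiating at $0$ gives
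$$T_\pi z'(0)+(0,\rho z_1,\dots,\rho z_q)=0.$$
Pairing with $(p,a_1,\dots,a_q)$ yields $\sum_ka_k^\top\rho z_k=0$.

Choose $\theta\in\mathbb R^2$ so that the numbers $\tau_k=\theta\cdot a_k$ are distinct. Taking $\rho=\theta w^\top$ for all $w\in\mathbb R^M$, we obtain $\sum_k\tau_kz_k=0$. Also $\tau_kz_k\in\operatorname{lin}F_k\cap\ker\pi$. Hence $(\tau_kz_k)_k$ again belongs to $\ker T_\pi$.

Iterating gives $\sum_k\tau_k^jz_k=0$ for every $j\ge0$. The Vandermonde matrix of the $\tau_k$ is invertible, so $z=0$. ∎

### C.2 A prime number of agents

**Lemma C.2.** *Assume (G3). Let $q$ be prime, let $\Phi$ be a face of $P$ with $\dim\Phi\le qn$, and let $y\in\Phi$. Then there are independent faces $G_1,\dots,G_q$, each of dimension at most $n$, that are $U$-coherent in $\Phi$ and satisfy $qy\in G_1+\dots+G_q$.*

*Proof.* For $a\in(\mathbb R^2)^q$, apply Lemma A.1 with $s=qy$ and $c_k=\pi^\top a_k$. Denote the resulting faces by $H(a)$ and $F_k(a)$. The $F_k(a)$ are $U$-coherent in $\Phi$, and their sum contains $qy$.

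**Step 1: Large optimal faces are rare.** Put $\Pi z=(\pi z_1,\dots,\pi z_q)$. For $a\in\Omega$, Lemmas A.1 and C.1 show that $\Pi$ is injective on $\operatorname{lin}H(a)$. The objective is constant on $H(a)$, so
$$a\in\big(\Pi\operatorname{lin}H(a)\big)^\perp,$$
which is a subspace of codimension $\dim H(a)$. There are finitely many possible faces $H(a)$. Therefore, for each $j\ge1$, the set
$$Z_j=\{a\in\Omega:\dim H(a)\ge j\}$$
lies in a finite union of subspaces of codimension at least $j$.

**Step 2: Moving $X$ off $Z_q$.** Identify $\mathbb R^2$ with $\mathbb C$. For a complex polynomial $g$ of degree less than $q$, define the equivariant map
$$h_g(a)=\big(a_k+g(a_k)\big)_{k=1}^q.$$
These polynomials form a real vector space of dimension $2q$. By compactness, $h_g(X)\subset\Omega$ for all small $g$.

Let $\sigma$ be an open simplex of $X$, and let $W$ be a subspace of real codimension at least $q$. For $a\in\sigma$ and $w\in W$, Lagrange interpolation gives a unique $g$ with $h_g(a)=w$, and this $g$ depends smoothly on $(a,w)$. Since
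$$\dim(\sigma\times W)\le(q-1)+q<2q,$$
the polynomials that arise form a null set. By Step 1, we can therefore fix $g$ so that $h=h_g$ maps $X$ into $\Omega\setminus Z_q$.

**Step 3: Some configuration makes every carrier small.** Define
$$A_k=\{a\in(\mathbb R^2)^q:\dim F_k(a)>n\}.$$
For $a'$ sufficiently close to $a$, we have $H(a')\subseteq H(a)$, and hence $F_k(a')\subseteq F_k(a)$. So each $A_k$ is closed. The group $S_q$ permutes these sets.

Suppose that they cover $\Omega$. By symmetry, each is then nonempty. Consider the continuous equivariant map
$$\psi:X\to\mathbb R^q,\qquad\psi(\xi)=\big(\operatorname{dist}(h(\xi),A_k)\big)_{k=1}^q.$$
There must be a point $\xi$ at which all coordinates of $\psi$ agree. Otherwise we could subtract their mean, normalize, and precompose with the retraction in (T2), contradicting (T1).

One coordinate of $\psi(\xi)$ is zero, because the $A_k$ cover $\Omega$. So all are zero, and $h(\xi)$ lies in every $A_k$. Lemma A.1 now gives
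$$\dim H(h(\xi))\ge q(n+1)-\dim\Phi\ge q.$$
This contradicts $h(\xi)\notin Z_q$.

**Step 4: Independence.** We have shown that the open set $\Omega\setminus\bigcup_kA_k$ is nonempty. By Step 1, it contains a point $a\notin Z_1$. Then $H(a)$ is a vertex, so the faces $G_k=F_k(a)$ are independent. Each has dimension at most $n$. ∎

### C.3 Completing the proofs

*Proof of Theorem 4.8.* We show by induction on $K$ that, for each face $\Phi$ with $\dim\Phi\le Km$ and each $y\in\Phi$, the required faces exist and are $U$-coherent in $\Phi$. Lemma A.2 then makes them $U$-coherent in $P$.

For $K=1$, take $F_1=\Phi$. Otherwise write $K=qK'$ with $q$ prime. Lemma C.2, with $n=K'm$, gives $y=\frac1q\sum_jy_j$, where $y_j\in G_j$ and the faces $G_j$ are independent, coherent, and of dimension at most $K'm$. By induction, each $y_j$ is the average of $K'$ points in faces of dimension at most $m$ that are coherent in $G_j$. Lemma A.2 combines these into one coherent family of $K$ faces. ∎

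*Proof of Theorem 4.2.* The carrier of $y/\|y\|_1$ in $P$ has dimension $D(y)-1\le K(N-1)$. Apply Theorem 4.8 with $m=N-1$. The row space of $\pi$ is contained in that of $\beta$, so Lemma A.3 applies with $E=\|y\|_1$. ∎

## D Proofs for Section 4.2

*Proof of Proposition 4.5.* Fix a vertex $v$ of $\Phi$. Choose an affine function $\ell$ that vanishes at $v$ and is at least $1$ at every other vertex of $\Phi$. Consider the points $y\in\Phi$ with $\ell(y)<1/K$ that lie in no plane spanned by two edges of $\Phi$ at $v$. They form a nonempty relatively open set, because $\dim\Phi\ge3$.

Suppose such a $y$ is the average of $K$ points of $P$ that are strictly elicitable under one two-row matrix $\alpha$. These points lie in $\Phi$ and satisfy $\ell<1$. By Lemma 3.1, each lies on a vertex or an edge. So each is either $v$ or a relative interior point of an edge at $v$.

By the choice of $y$, at least three distinct edges occur. Write them as $[v,v+u_i]$, containing the outputs $v+s_iu_i$ with $0<s_i<1$, for $i=1,2,3$. The $u_i$ are linearly independent, since they span three distinct extreme rays of a pointed cone.

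The vectors $\alpha u_i\in\mathbb R^2$ satisfy a nontrivial relation $\sum_i\lambda_i\alpha u_i=0$. After relabeling and possibly changing the overall sign, we have $\lambda_2,\lambda_3\ge0$. Put $z=\sum_i\lambda_iu_i\neq0$. For small $\varepsilon>0$, the point
$$(v+s_1u_1)+\varepsilon z$$
is a convex combination of $v,v+u_1,v+u_2,v+u_3$. It therefore lies in $P$, and it has the same features as $v+s_1u_1$. This contradicts Lemma 3.1. ∎

*Proof of Proposition 4.6.* Identify $P$ with $[-1,1]^d$. Let $Y$ be the set of cube vertices that belong to the carrier of some normalized strictly elicitable output. Every reachable target in $P$ lies in $\operatorname{conv}Y$.

Fix $I\subseteq[d]$ with $|I|=N$. On directions supported in $I$, the matrix $\alpha$ induces a linear map $\mathbb R^N\to\mathbb R^N$. This map is either singular or onto, so some nonzero $z$ supported in $I$ has a nonnegative image.

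By Lemma 3.1, a normalized strictly elicitable output $w$ cannot be moved along $z$ within the cube. Hence $w_i=\operatorname{sign}z_i$ for some $i$ with $z_i\ne0$, and every vertex of its carrier has the same $i$th coordinate. Consequently, no member of $Y$ equals $-\operatorname{sign}z$ on the whole support of $z$.

Thus $Y$ shatters no set of $N$ coordinates. In particular, it omits a vertex, and $\operatorname{conv}Y$ misses a neighborhood of that vertex. By the Sauer–Shelah lemma,
$$|Y|\le\sum_{i<N}\binom di.$$

If $w\in\operatorname{conv}Y$, then $v\cdot w\ge w\cdot w$ for some $v\in Y$. For a fixed $v$ and a uniformly random $w$, the variables $v_iw_i-w_i^2$ are independent, lie in $[-2,\frac14]$, and have mean $-\frac13$. Hoeffding's inequality gives
$$\Pr[v\cdot w\ge w\cdot w]\le e^{-32d/729}\le e^{-d/23}.$$
A union bound over $Y$ proves the volume estimate. Finally, for $N\le d/200$ we have $\sum_{i<N}\binom di\le(200e)^{d/200}\le e^{0.032d}$, which gives the bound $e^{-d/100}$. ∎
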